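# A first-order proof of the regret bound for scratch games

Claude

*Autonomous unpublished manuscript*

**Abstract** Féraud and Urvoy (2013) bound the regret of E3FAS, an exponential weight algorithm for scratch games, by adapting the second-order analysis of EXP3. We give a proof with no second-order term. One line shows that, on every run, the logarithm of the total weight grows by at most a fixed multiple of the reward received. The regret bound follows by summation, with constant 1 in place of $e-1$. The printed statement cannot be proved literally, because it is false. Its original proof tacitly compares the player with a single game and assumes that this game begins with weight at least one, and we show that neither condition can be dropped. Our theorem allows arbitrary weights and gives the printed inequality under these two conditions. We also give a short proof of the stochastic bound for UCBWR, with a necessary correction for games that start late.

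**Keywords** Adversarial multi-armed bandits · Exponential weights · Sampling without replacement · Scratch games

## 1 Introduction

In a multi-armed bandit problem, a player repeatedly selects one of $K$ arms and sees only the reward of that arm. In the *scratch games* of Féraud and Urvoy (2012, 2013), each arm is a finite pile of tickets, and new piles appear over time. The main result of their 2013 paper, Theorem 1, bounds the regret of the adversarial algorithm E3FAS. Their Theorem 2 treats the stochastic algorithm UCBWR. How much of the usual bandit analysis do these bounds need?

The *adversarial* analysis comes from Auer et al. (2002b). It expands the exponential to second order, bounds the weighted sum of squared reward estimates by the sum of all the estimates, and then compares the total gain of all arms with $K$ times the best gain. Audibert and Bubeck (2010) sharpen the constant within the same scheme, so we claim no novelty for improving $e-1$. The short textbook proofs (Bubeck and Cesa-Bianchi 2012; Lattimore and Szepesvári 2020) concern a different algorithm, based on losses. They bound the regret in terms of the horizon rather than the best gain, and they also need a second moment.

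In this paper, we keep the potential function and the unbiased estimates of Auer et al. (2002b) and remove the three second-order steps. We use $e^z\le 1/(1-z)$, and observe that the uniform exploration term absorbs the resulting change of denominator.

Related devices appear in earlier work. For a suitable parameter, the logarithmic reward estimate of Audibert and Bubeck (2010) multiplies a weight by exactly $1/(1-z)$. Shifted denominators underlie implicit exploration (Kocák et al. 2014; Neu 2015). Zhang et al. (2026, Proposition A.4) apply the same elementary inequality to losses and retain a second-order remainder. We have not found the present cancellation used for the original EXP3 update.

After fixing notation in Sect. 2, we give:

- in Sect. 3, the bound for E3FAS, for arbitrary inherited weights;
- in Sect. 4, the bound for UCBWR, for arbitrary starting dates;
- in Sect. 5, counterexamples showing why the printed statements must be amended.

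The proof of the main theorem is Appendix A.1. It uses no other result.

## 2 Problem setup: scratch games

Game $i$ has a starting date $t_i\ge0$ and $N_i$ ordered tickets with rewards $x_{i,1},\dots,x_{i,N_i}\in[0,1]$. It is *current* in round $t$ if $t>t_i$ and it has a ticket left. In each round $t=1,\dots,T$, the player selects a current game $i_t$, if there is one, and scratches its next ticket.

Let $n_i(t)$ be the number of tickets of game $i$ scratched in rounds $1,\dots,t$. In round $t$, a current game $i$ offers the reward

$$x_i(t)=x_{i,\,n_i(t-1)+1}.$$

This value depends on the earlier choices of the player, but not on the choice made in round $t$.

## 3 The adversarial bound for scratch games

### 3.1 Introduction

Here the tickets are arbitrary and fixed in advance. Time is divided into maximal periods $[T_m,T_{m+1}[$ on which the set $[K_m]$ of current games is constant, with $K_m>0$ elements. Whether a round belongs to period $m$ is determined before that round is played.

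E3FAS keeps a positive weight $w_i(t)$ for each current game. Let $W_t$ be their sum. The initial weights equal one. At the start of each later period, surviving games keep their weights, new games receive a positive weight, and all weights are rescaled so that $W_{T_m}=K_m$. The algorithm then fixes $\gamma_m\in(0,1]$. In each round of the period it draws $i_t$ from $p(t)$ and updates the weights, where

$$
p_i(t)=(1-\gamma_m)\frac{w_i(t)}{W_t}+\frac{\gamma_m}{K_m},\qquad
\hat x_i(t)=\frac{x_i(t)\,1\{i_t=i\}}{p_i(t)},\qquad
w_i(t+1)=w_i(t)\,e^{\gamma_m\hat x_i(t)/K_m}.
$$

Let $\Delta_m$ be the gain of the player during the period. Theorem 1 of Féraud and Urvoy (2013) states that

$$
\Delta_m^*-E[\Delta_m]\le (e-1)\gamma_m\Delta_m^*+\frac{K_m\ln K_m}{\gamma_m}. \tag{1}
$$

Their proof relies on two unstated conditions.

1. Their text defines the optimal gain $\Delta_m^*$ by summing $\max_i x_i(t)$. After their Eq. (8), it is identified with the gain of one game $j$.
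2. Their Eq. (4) discards $\ln w_j(T_m)$ from a lower bound. This requires $w_j(T_m)\ge1$.

Section 5 shows that (1) can fail without either condition. We therefore use the benchmark of their proof. With $E$ denoting expectation conditional on the history before round $T_m$, set

$$
S_j=E\Bigg[\sum_{T_m\le t<T_{m+1}}x_j(t)\Bigg],\qquad \Delta_m^*=\max_{j\in[K_m]}S_j .
$$

### 3.2 E3FAS

Our main theorem makes no assumption on the inherited weights.

**Theorem 1** *For every period, every $0<\gamma_m\le1$ and every game $j\in[K_m]$, E3FAS satisfies*

$$
S_j-E[\Delta_m]\le\gamma_m S_j+(1-\gamma_m)\frac{K_m}{\gamma_m}\ln\frac{K_m}{w_j(T_m)}.
$$

**Corollary 1.1** *Let $j$ be a game with $S_j=\Delta_m^*$. If $w_j(T_m)\ge1$, then (1) holds, even with $e-1$ replaced by $1$. Inequality (1) itself holds under the weaker condition*

$$
w_j(T_m)\ge\exp\big(-(e-2)\gamma_m^2\Delta_m^*/K_m\big).
$$

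Both proofs are in the Appendix. In particular, (1) always holds in the first period, and it holds in every period if the weights are reset to one.

The argument needs only that the rewards lie in $[0,1]$ and are fixed before each draw. It therefore also proves the classical EXP3 bound (Auer et al. 2002b, Theorem 3.1).

## 4 The stochastic bound for scratch games

### 4.1 Introduction

Now each game $j$ is a fixed urn with mean $\mu_j$, and its tickets are in uniformly random order. Let $\hat\mu_{j,s}$ be the mean of its first $s$ tickets, and put

$$
c_j(s,a)=\sqrt{\Big(1-\frac{s-1}{N_j}\Big)\frac{2\ln a}{s}} .
$$

Like the original proof, we use the inequality of Serfling (1974). In this notation it says that, for fixed $1\le s\le N_j$, $a\ge1$ and $\theta>0$, and for either sign,

$$
P\big(\pm(\hat\mu_{j,s}-\mu_j)\ge\theta\,c_j(s,a)\big)\le a^{-4\theta^2}. \tag{2}
$$

The *optimal static policy* runs on its own copy of the games. It always plays a current game of largest mean, breaking ties by a fixed rule. Its choice $i_t^*$ in round $t$ is deterministic, and so is the gap $\Delta_i(t)=\mu_{i_t^*}-\mu_i$.

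### 4.2 UCBWR

In round $k$, UCBWR gives a current game $j$ with $s$ scratched tickets the index $\hat\mu_{j,s}+c_j(s,k-t_j)$, or $+\infty$ if $s=0$. It plays a game of largest index.

**Theorem 2** *Let $t>t_i$ and $\Delta_i(t)>0$. Let $\sigma$ be the largest of $t_i$ and the dates $t_j<t$ of games with $\mu_j\ge\mu_{i_t^*}$. Under UCBWR, the count $n=n_i(t)-n_i(\sigma)$ satisfies*

$$
E[n]\le 8\Big(1-\frac{E[n]-1}{N_i}\Big)\frac{\ln(t-t_i)}{\Delta_i^2(t)}+4 .
$$

If $\sigma=t_i$, as happens when all games start together, then $n=n_i(t)$. We then recover Theorem 2 of Féraud and Urvoy (2013), whose additive constant is $1+\pi^2/3>4$. When $\sigma>t_i$, the plays up to round $\sigma$ cannot in general be included (Proposition 3). The proof is in the Appendix.

## 5 Counterexamples to the printed statements

The first example refutes (1) under both the single-game benchmark and the printed one.

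**Proposition 1** *There is an instance with three games in which $\Delta_2^*=100$ under either benchmark, with probability arbitrarily close to one, and $\gamma_2$ minimizes the right side of (1) for this value. That side is below $48$, while the expected regret of E3FAS in period 2 exceeds $95$.*

The second shows that equal weights do not rescue the printed benchmark.

**Proposition 2** *Inequality (1) can fail in the first period if $\Delta_1^*$ means $\sum_t\max_i x_i(t)$. This is so whether the sum is averaged over the runs of E3FAS or computed along the run of the policy that always takes the best next ticket.*

The third concerns late starting dates.

**Proposition 3** *The inequality of Theorem 2 can fail if $n$ is replaced by $n_i(t)$, even with $1+\pi^2/3$ in place of $4$.*

## 6 Conclusion

The regret bound for E3FAS, and with it the classical bound for EXP3, follows from one pathwise inequality and the unbiasedness of the estimates. The proof also displays the cost of inheriting a small weight, which the printed statement omits. For UCBWR, it suffices to examine the last play of the suboptimal game.

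Our adversarial result concerns one period at a time. We do not claim the whole-horizon bound in Corollary 1.2 of Féraud and Urvoy (2013), whose derivation also replaces a sum of square roots by the square root of the sum.

## Appendix

### A.1 Theorem 1

We bound the growth of the total weight in one round, and then sum over the period. Write $K=K_m$, $\gamma=\gamma_m$ and $\eta=\gamma/K$. For $\gamma=1$ the claim is $E[\Delta_m]\ge0$, so assume $\gamma<1$.

In round $t$, let $x$, $p$ and $q=w_{i_t}(t)/W_t$ be the reward, the probability and the relative weight of the game drawn. Since $x\le1$,

$$p-\eta x\ \ge\ p-\eta\ =\ (1-\gamma)q\ >\ 0 .$$

Only the weight of this game changes. Using $\ln(1+u)\le u$, and $e^z-1\le z/(1-z)$ for $z=\eta x/p<1$, we get

$$
\ln\frac{W_{t+1}}{W_t}\ \le\ q\big(e^{\eta x/p}-1\big)\ \le\ \frac{q\,\eta x}{p-\eta x}\ \le\ \frac{\eta x}{1-\gamma}. \tag{3}
$$

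The total weight starts at $K$. After the last update of the period, and before any rescaling, it is at least the weight of game $j$. Summing (3) therefore gives

$$
\ln\frac{w_j(T_m)}{K}+\eta\sum_{T_m\le t<T_{m+1}}\hat x_j(t)\ \le\ \frac{\eta\,\Delta_m}{1-\gamma}.
$$

The history before round $t$ determines whether $t$ lies in the period, and given this history $\hat x_j(t)$ has mean $x_j(t)$. So the sum has expectation $S_j$. Taking expectations and multiplying by $(1-\gamma)/\eta$ yields

$$(1-\gamma)S_j-E[\Delta_m]\le\frac{1-\gamma}{\eta}\ln\frac{K}{w_j(T_m)},$$

which is the theorem. □

### A.2 Corollary 1.1

Since $w_j(T_m)\le K_m$, we may drop the factor $1-\gamma_m$ in Theorem 1:

$$
\Delta_m^*-E[\Delta_m]\le\gamma_m\Delta_m^*+\frac{K_m\ln K_m}{\gamma_m}-\frac{K_m}{\gamma_m}\ln w_j(T_m).
$$

The last term contributes at most $0$ under the first condition, and at most $(e-2)\gamma_m\Delta_m^*$ under the second. □

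### A.3 Theorem 2

We examine the last play of game $i$, a standard device for UCB1 (see Slivkins 2019). As in Auer et al. (2002a), a play in excess requires either a good game to be underestimated or game $i$ to be overestimated. We then bound these two probabilities.

Write $\mu^*=\mu_{i_t^*}$, $\Delta=\Delta_i(t)$, $N=N_i$, $a=t-t_i$ and $A=8\ln a/\Delta^2$, and let

$$f(y)=y-A\,\frac{N+1-y}{N}.$$

As $f$ is affine, the claim is $E[f(n)]\le4$. Since $f(n)\le n\le a$, we may assume $a\ge5$.

*The last play.* Let $U_b$ be the event that all indexes in round $\sigma+b$ are below $\mu^*$. Let $V_r$ be the event $\hat\mu_{i,r}+c_i(r,a)\ge\mu^*$.

Suppose $f(n)>1$. Let $\sigma+b$ be the last round up to $t$ in which $i$ is played, and let $r=n_i(t)-1$. Then $f(n)\le n\le b\le a$. Since $f$ is increasing, $r$ belongs to

$$R=\{r:\ 1\le r<\min(a,N),\ f(r+1)>1\}.$$

In that round the largest index is that of $i$, and it is at most $\hat\mu_{i,r}+c_i(r,a)$. So $U_b$ or $V_r$ occurs. Hence

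$$
E[f(n)]\le1+\sum_{b=2}^{t-\sigma}(b-1)P(U_b)+a\sum_{r\in R}P(V_r). \tag{4}
$$

*Underestimation.* Call a game *good* if its mean is at least $\mu^*$. The static policy plays good games in rounds $\sigma+1,\dots,t$, because $i_t^*$ is available to it throughout. Let $\rho$ be the last round up to $\sigma$ in which it does not play a good game, with $\rho=0$ if there is none. By then it has exhausted every good game with $t_j<\rho$.

Fix $k=\sigma+b\le t$. The $k-\rho$ ticket positions that the static policy scratches in rounds $\rho+1,\dots,k$ are deterministic. They form initial segments of good games with $\rho\le t_j\le\sigma$. Before round $k$, UCBWR has had only $k-\rho-1$ rounds in which to scratch them. So, for UCBWR, one of them is the next ticket of a current game in round $k$.

Consider the position scratched by the static policy in round $k+1-h$, say ticket $s+1$ of game $j$. Then $k-t_j\ge\max(b,h)$. If this ticket is next for UCBWR, then $U_b$ requires $s\ge1$ and $\hat\mu_{j,s}+c_j(s,k-t_j)<\mu_j$. By (2) and a union bound,

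$$P(U_b)\le\sum_{h\ge1}\max(b,h)^{-4}\le\tfrac43\,b^{-3}.$$

The first sum in (4) is thus at most $\frac43(\pi^2/6-1)<1$.

*Overestimation.* Let $r\in R$, $d=N-r\ge1$ and $c=c_i(r,a)$. The condition $f(r+1)>1$ means $r>Ad/N$, so

$$c^2=\frac{(d+1)A\Delta^2}{4Nr}<\frac{d+1}{4d}\,\Delta^2 .$$

Therefore $V_r$ implies $\hat\mu_{i,r}-\mu_i\ge\Delta-c>\theta c$, where $\theta=2\sqrt{d/(d+1)}-1$.

- If $d\ge3$, then $4\theta^2>2$, and (2) gives $P(V_r)\le a^{-2}$.
- If $d=2$, then $4\theta^2>1$, and (2) gives $P(V_r)\le a^{-1}$.
- If $d=1$, then $\theta c>2(\sqrt2-1)\sqrt{\ln5}/N>1/N$. But $\hat\mu_{i,r}-\mu_i=(\hat\mu_{i,r}-x_{i,N})/N\le1/N$, so $V_r$ is impossible.

Since $|R|<a$, the last term of (4) is at most $a(a\cdot a^{-2}+a^{-1})=2$. Hence $E[f(n)]\le4$. □

### A.4 Proposition 1

Take $T=6n+200$ and three games, each with more than $T$ tickets:

- game 1 starts at $0$, and all its rewards are $1/2$;
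- game 2 starts at $0$, and its rewards are $4n$ ones followed by zeros;
- game 3 starts at $6n$, and all its rewards are $0$.

Let $n\to\infty$. Take any $\gamma_1$ of order $n^{-1/2}$, which is the order that minimizes the right side of (1), and put $\eta=\gamma_1/2$. After $s\le6n$ rounds,

$$\frac1\eta\ln\frac{w_2}{w_1}=\sum_{t\le s}\big(x_2(t)-x_1(t)\big)+M_s ,$$

where $M$ is a martingale whose increments have variance at most $2/\eta$. For $n\le s\le6n$, the sum is at least $\min(s,4n)-s/2\ge n/2$. Kolmogorov's maximal inequality gives

$$P\Big(\max_{s\le 6n}|M_s|\ge n/4\Big)\le\frac{192}{\eta n}\to0.$$

So, with probability tending to one, $w_1/w_2\le e^{-\eta n/4}$ after each of the rounds $n,\dots,6n$. On this event, $p_1(t)\le\delta:=\eta+e^{-\eta n/4}$ for $n<t\le6n$.

The number of rounds $t\le6n$ with $i_t=1$ and $p_1(t)\le\delta$ has mean at most $6n\delta=o(n)$. By Markov's inequality it is below $n$ with probability tending to one. When both events hold, game 1 is played at most $2n$ times in period 1, so all the ones of game 2 have been scratched.

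Throughout period 2, game 1 then offers $1/2$ and the other games offer $0$. Both benchmarks give $\Delta_2^*=100$. Take

$$\gamma_2=\sqrt{\frac{3\ln3}{100(e-1)}}<0.14 .$$

The right side of (1) is $2\sqrt{300(e-1)\ln3}<48$. An update multiplies a weight by a factor between $1$ and $e$, so $w_1(t)/W_t\le e^{200-\eta n/4}\to0$ during the period. The expected gain thus tends to $100\gamma_2/3<5$, and the regret exceeds $95$ for large $n$. Gains in this period are at most $200$, so the same holds after averaging over the first period. □

### A.5 Proposition 2

Take two games starting at $0$, each with $T+1$ tickets, where $4$ divides $T$. Fix $\gamma_1$ of order $T^{-1/2}$. The right side of (1) is then $O(\sqrt T)$.

For the first reading, fill the tickets with independent fair bits. Given the player's past, the two next tickets are independent fair bits. In each round the player earns $1/2$ on average, while $\max_i x_i(t)$ has mean $3/4$. Some fixed filling therefore gives expected regret at least $T/4$.

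For the second reading, let game 2 contain only zeros, and let game 1 contain $3T/4$ rewards $\varepsilon$ followed by ones. If $\varepsilon>0$, always taking the best next ticket earns at least $T/4$.

If $\varepsilon=0$, E3FAS draws uniformly and earns nothing until it has played game 1 at least $3T/4$ times. By Chebyshev's inequality this has probability at most $4/T$, so its expected gain is at most $1$. That gain is continuous in $\varepsilon$, so the regret is at least $T/4-2$ for small $\varepsilon>0$. □

### A.6 Proposition 3

Let game 1 contain $100$ zeros and start at $0$. Let game 2 contain only ones and start at $99$. At $t=100$ we have $\Delta_1(t)=1$ and $n_1(t)=99$. The claimed bound is at most $8\ln100+1+\pi^2/3<42$. □
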